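# Sharp Forgetting Rates for Bayesian Filtering on Free Energy Landscapes with Folded Emission Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The time a Bayesian filter needs to forget a wrong initial density decides how far filtering can be parallelized. One might expect this time to be at most the relaxation time $1/\lambda$ of the hidden dynamics, but an emission function that gives distinct states the same signal can keep a false hypothesis alive for longer. We determine how much longer, for Brownian dynamics on a one-dimensional landscape. Under log-concave noise, an emission taking each value at most twice causes no slow-down: the almost sure forgetting rate is at least $\lambda$, for every landscape, noise level and sampling interval. With $m$ monotone branches, the rate is at least of order $\lambda/m^2$, up to a factor set by the well populations, and the exponent 2 is optimal. For parallel-in-time filtering, a span bound exponential in the sampling frequency thereby becomes linear in it, at the price of a logarithm of the trajectory length. In two dimensions, no such bound holds even for two-to-one emissions.

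---

Single-molecule signals are often modeled as noisy functions of a coordinate diffusing on a free energy landscape. Briand and Grubmüller [1] infer both the landscape and the emission function of such a model, and find non-injective emissions in real data. Their parallel-in-time (PinT) filter converges once a wrong initial density has been forgotten. They prove that the iteration count is independent of trajectory length, but note that their bound is very loose under fast sampling. Indeed, it grows like $e^{c/\Delta t}$ as the sampling interval $\Delta t$ shrinks.

These two features of their model interact. Each fold of the emission creates a second latent path that explains the same data, and the filter may follow it for a long time. How much can the folds of an emission delay forgetting, compared with not observing the system at all?

Existing stability theory does not answer this. Bounds based on minorizing the transition density [2–5] degenerate under fast sampling. Ergodicity and nondegenerate noise imply forgetting, but without a rate [6], and the duality approach introduces a Poincaré inequality for the filter itself [7, 8]. No rate can follow from the latent dynamics alone, since an ergodic chain can have a filter that never forgets, or forgets arbitrarily slowly at low noise [9, 10]. The closest results use convexity [11, 12]. In particular, Whiteley [12] shows that the filter contracts at least as fast as the signal when the drift is affine and the likelihood is log-concave in the state. These hypotheses exclude both multiple wells and the multimodal likelihoods that folds produce.

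Here we answer the question in one dimension, without convexity. The main ingredient is an inequality for the conditional covariance of monotone functions. We combine it with the Karlin–McGregor formula [13] to treat two-to-one emissions, and localize it with evolving sets [15, 16] to treat any number of folds.

## 1 Results

### 1.1 Two-to-one emissions

We measure memory by the total variation distance between the filter that knows the initial state and the filter started from equilibrium,

$$d_n=\big\|\mathbb P(X_{t_n}\in\cdot\mid X_0,Y_{1:n})-\mathbb P(X_{t_n}\in\cdot\mid Y_{1:n})\big\|,\qquad t_n=n\Delta t .$$

Throughout, $c$ and $C$ are positive universal constants, and $\lambda$ is the spectral gap of the latent dynamics.

If the noise is log-concave and the emission is continuous and at most two-to-one, then

$$\mathbb E\sqrt{d_n}\le C e^{-\lambda t_n/2}.$$

Hence $d_n$ decays almost surely at rate at least $\lambda$. This cannot be improved, because uninformative observations on a compact domain give rate exactly $\lambda$.

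The reason is that, for all bounded nondecreasing $\alpha,\beta$ and any law of $X$, one such observation satisfies

$$\mathbb E\sqrt{\operatorname{Cov}\big(\alpha(X),\beta(X)\mid Y\big)}\le\sqrt{\operatorname{Cov}\big(\alpha(X),\beta(X)\big)}.\tag{1}$$

For $\alpha=\beta$ this holds for any observation, by the law of total variance. For $\alpha\ne\beta$ it can fail once the emission crosses a level three times.

### 1.2 Emissions with many branches

Call an interval a *window* if the landscape varies on it by at most $k_BT$ and the emission is monotone on it. One window of equilibrium probability $w$ suffices to give

$$\mathbb E\,d_n\le C(w^2\lambda\Delta t)^{-1/4}e^{-cw^2\lambda t_n},$$

whatever the emission does elsewhere.

Let $w_G$ be the probability of an interval on which the landscape varies by at most $k_BT$. For a harmonic landscape one can take $w_G=0.84$. For several wells with harmonic bottoms, $w_G$ is of the order of the largest well population, however high the barriers. An emission with $m$ monotone branches has a window with $w\ge w_G/m$, so the rate is at least

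$$c\,w_G^2\,\lambda/m^2 .$$

Sawtooth emissions attain the order $m^{-2}$, on landscapes with $\lambda$ and $w_G$ of order one. They reveal the displacements of the particle, but leave its position ambiguous by one tooth.

### 1.3 Span of parallel-in-time filtering

Consider a trajectory of $N$ observations. With probability at least $1-\delta$, the PinT filter reaches accuracy $\delta$ at every block boundary once the number of sequential filtering steps reaches

$$n_*=\frac{2}{\lambda\Delta t}\log\frac{CN}{\delta^2}\quad\text{(two-to-one)},\qquad n_*=\frac{C}{w^2\lambda\Delta t}\log\frac{2N}{\delta}\quad\text{(one window)}.\tag{2}$$

The sawtooth example attains the second bound up to a constant. Both bounds also hold on the real line, in agreement with the logarithmic span conjectured in [1] for general models.

## 2 Discussion

In one dimension, observations can delay forgetting by at most a factor quadratic in the number of branches, uniformly in noise and sampling. The quantities $\lambda$ and $w$ can be read off an inferred landscape and emission. Of the models in [1], the first bound covers the process generating the inverted-V validation data. The second covers the three-way validation system and the optical tweezer model, including its outlier component.

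The dimension is essential. Let $X$ be reflected Brownian motion in $[-1,1]^2\subset\mathbb C$, observed through the two-to-one map $x\mapsto x^2$ with complex Gaussian noise of scale $\sigma$. The filter started from equilibrium is symmetric under $x\mapsto-x$. Given $X_0$, however, one can track the particle by always choosing the square root of $Y_k$ closest to the previous choice. The path almost surely avoids the origin, so at any fixed time this estimate is consistent as $\sigma\to0$ and then $\Delta t\to0$. The half-plane facing the estimate then has probability tending to $1$ under one filter and equal to $1/2$ under the other. Thus $\liminf\mathbb E\,d_n\ge1/2$ at every time, although $\lambda$ is fixed. The mechanism is that of [9, 10].

Our bounds concern data generated by the model being filtered. They also apply at posterior samples when the parameters are drawn from the prior, since a posterior sample has the same joint law with the data as the true parameter.

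## 3 Methods

### 3.1 Model definition

The latent domain $\mathcal X$ is the real line or a compact interval with reflecting ends. In units where $k_BT$ and the diffusion coefficient equal one,

$$dX_t=-G'(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu(dx)\propto e^{-G(x)}dx,$$

with $G'$ locally Lipschitz and $\mu$ a probability measure. Given the path, the observations $Y_k\in\mathbb R$, $k\ge1$, are independent with densities $q(y\mid X_{t_k})$.

### 3.2 Observation distributions

A function $h$ is *two-crossing* on an interval if there are no points $x_1<x_2<x_3<x_4$ in it, and no level $b$, for which $h(x_i)-b$ strictly alternates in sign. Unimodal functions are two-crossing, and so are continuous functions taking each value at most twice. The property survives composition with a monotone function on either side.

The proofs require it of the *hazard*

$$h_y(x)=\frac{q(y\mid x)}{\bar q(y\mid x)},\qquad \bar q(y\mid x)=\int_y^\infty q(z\mid x)\,dz .$$

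Let $f$ be the emission, and let $\varphi$ be a positive $C^1$ noise density with tail function $\bar\varphi$. Every $h_y$ is two-crossing on $I$ in each of the following cases.

1. $q=\varphi(y-f(x))$, with $\varphi$ log-concave and $f$ two-crossing on $I$.
2. $q=(1-\varepsilon)\varphi(y-f(x))+\varepsilon\,o(y)$, with $\varphi$ log-concave, $0<\varepsilon<1$, $o$ a bounded outlier density, and $f$ monotone on $I$.
3. $q=\varphi(y-f(x))$, with $\varphi$ a Student-$t$ density and $f$ monotone on $I$.

In case 1, $\varphi/\bar\varphi$ is nondecreasing, so $h_y$ is a monotone function of $f$. For the other cases, fix $b>0$ and put $T=\varphi-b\bar\varphi$, so that $T'=(b+\varphi'/\varphi)\varphi$. The sign of $h_y(x)-b$ is that of $T(y-f(x))$ minus a constant. In case 2, $T$ is unimodal. In case 3, the constant is zero, $T'$ is nonnegative or has signs $+,-,+$, and $T(+\infty)=0$. Hence $\{T>0\}$ is an interval.

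### 3.3 Parallel-in-time filtering

The algorithm of [1] cuts the record into blocks of $L$ steps and starts each from $\mu$. Each iteration filters all blocks concurrently and passes every terminal density to the next block. Write

$$p_k=\mathbb P(X_{t_k}\in\cdot\mid Y_{1:k}),\qquad p_{k,n}=\mathbb P(X_{t_k}\in\cdot\mid Y_{k-n+1:k}),$$

with $p_{k,n}=p_k$ for $n\ge k$. By induction and stationarity, the density at a block boundary $k$ after $j$ iterations is $p_{k,jL}$ (compare [1, Lemma S-7]). The span spent so far is $jL$ filtering steps.

# Supplementary Information

## S1 Proof of the forgetting rates

### S1.1 Notation

We use $\|\rho-\rho'\|=\sup_A|\rho(A)-\rho'(A)|$ and $\rho(u)=\int u\,d\rho$. The latent semigroup is $P_t$.

Consider a time interval of length $t$ containing finitely many observations $y=(y_i)$, possibly none, at times $s_i$. Put

$$\ell_y(X)=\prod_i q(y_i\mid X_{s_i}),\qquad K_y(x,A)=\mathbb E_x[\ell_y(X);\,X_t\in A],$$

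so that $\int K_y\,dy=P_t$. On $\mathcal W=\{(x,x'):x<x'\}$, let $K_y^{(2)}$ be the kernel of two independent copies, weighted by $\ell_y(X)\ell_y(X')$ and killed when they meet. Without observations it is written $P^{(2)}_t$.

For finite measures, $\rho_1\wedge\rho_2$ is the restriction of $\rho_1\otimes\rho_2-\rho_2\otimes\rho_1$ to $\mathcal W$. We define $u_1\wedge u_2$ likewise for functions, so that

$$\det[\rho_i(u_j)]=(\rho_1\wedge\rho_2)(u_1\wedge u_2).$$

A pair of finite measures, or of bounded nonnegative functions, is *ordered* if its wedge is nonnegative. Equivalently, $d\rho_2/d(\rho_1+\rho_2)$, respectively $u_2/(u_1+u_2)$, has a nondecreasing version.

### S1.2 Assumptions

**(A1) Spectral gap.** $\int (u')^2d\mu\ge\lambda\operatorname{Var}_\mu(u)$ for all $u\in H^1(\mu)$, with best constant $\lambda>0$.

**(A2) Nondegenerate noise.** The density $q$ is measurable, positive and bounded.

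**(A3) Two crossings on $I$.** For every $y$, the hazard $h_y$ is two-crossing on the interval $I$.

### S1.3 Statement of the result (Proposition P1)

**Proposition P1.** Assume (A1) and (A2).

1. *Full rate.* If (A3) holds on $\mathcal X$, then $\mathbb E\sqrt{d_n}\le Ce^{-\lambda t_n/2}$, and $\limsup_n t_n^{-1}\log d_n\le-\lambda$ almost surely.

2. *One window.* Suppose (A3) holds on a compact interval $I$ with $\max_IG-\min_IG\le1$ and $\mu(I)=w>0$. Then, for $n\ge1$,
$$\mathbb E\,d_n\le C(w^2\lambda\Delta t)^{-1/4}e^{-cw^2\lambda t_n}.$$

3. *Sharpness.* For every large integer $m$ there is a model on $\mathbb R$ with $9\le\lambda\le C$, Gaussian noise, $\Delta t=m^{-3}$, a smooth emission with at most $4m$ monotone branches, and a window with $w\ge c/m$, such that for $k\ge m^7$ and $1\le n\le k$,
$$\mathbb E\,d_n\ge\mathbb E\|p_k-p_{k,n}\|\ge\tfrac14e^{-C(1+t_n)/m^2}-Cm^{-2}.$$

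4. *Span.* Let $0<\delta<1$. Under the hypothesis of clause 1 or 2, take the corresponding $n_*$ from (2). With probability at least $1-\delta$, we have $\|p_{k,n}-p_{k,n'}\|\le\delta$ for all $k\le N$ and all $n,n'\ge n_*$.

**Remark (reading clauses 3 and 4).** Clause 4 controls both the PinT error and the increments between iterations. By clause 3, mean accuracy $\delta\in[1/m,1/10]$ requires at least $cm^2\log(1/\delta)/(\lambda\Delta t)$ steps. For $N=m^8$ and $\delta=1/m$, this matches (2). Taking $t_n$ to be a small multiple of $m^2\log m$ also shows that the factor $w^2$ in the exponent of clause 2 cannot be replaced by one of larger order as $w\to0$.

### S1.4 Structure of the proof

- Section S1.5 proves inequality (1).
- Section S1.6 bounds $d_n$ by the weight of pairs of paths that do not meet, and uses (1) to remove the observations from that weight.
- Section S1.7 localizes the argument to a window.
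- Section S1.8 constructs the sawtooth example.
- Section S1.9 assembles the four clauses.

### S1.5 The covariance inequality

**Lemma S-1 (Real roots).** Let $\nu$ be a finite measure on an interval. Let $\alpha,\beta$ be bounded and nondecreasing, and let $h\in L^1(\nu)$ be two-crossing. Put $\mathbf a=(1,\alpha)^\top$ and $\mathbf b=(1,\beta)^\top$. Then the quadratic $z\mapsto\det\int(h-z)\,\mathbf a\mathbf b^\top d\nu$ has nonnegative discriminant.

*Proof. Step 1: reduction.* The discriminant is a continuous function of eight integrals. By the law of large numbers, we may assume that $\nu$ is supported on points $x_1<\dots<x_n$. The case $n=1$ is trivial. By perturbation, we may take $\alpha,\beta$ strictly increasing on these points. Absorbing the masses into $\mathbf a_i$, we retain only that

$$\det(\mathbf a_i,\mathbf a_j)>0,\qquad\det(\mathbf b_i,\mathbf b_j)>0\qquad(i<j).$$

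By the Cauchy–Binet formula, $M=\sum\mathbf a_i\mathbf b_i^\top$ is invertible.

Moving the first index to the end and negating both of its vectors preserves these inequalities, the quadratic, and the two-crossing property. We may therefore assume that $h_1$ is minimal. A triple $i<j<l$ with $h_j<\min(h_i,h_l)$ would then give an alternation on the indices $1,i,j,l$. Hence $h_1\le\dots\le h_p\ge\dots\ge h_n$ for some $p$.

*Step 2: a complex root.* Suppose that $z$ is a root with $\operatorname{Im}z>0$. It is an eigenvalue of the real matrix $M^{-1}\sum h_i\mathbf a_i\mathbf b_i^\top$. Its eigenvector $\zeta$ has linearly independent real and imaginary parts, and

$$\sum_i c_i\mathbf a_i=0,\qquad c_i=(h_i-z)\,\mathbf b_i^\top\zeta .$$

The arguments $A_i=\arg(h_i-z)\in(-\pi,0)$ increase with $h_i$, so they rise and then fall. The map $\mathbf b\mapsto\mathbf b^\top\zeta$ is a real-linear bijection from $\mathbb R^2$ to $\mathbb C$. Thus the arguments $B_i=\arg(\mathbf b_i^\top\zeta)$ can be chosen monotone, with range shorter than $\pi$. Reversing the numbering if necessary, take them increasing. The determinants $\det(\mathbf a_i,\mathbf a_j)$, $i<j$, still have a common strict sign.

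*Step 3: counting signs.* The sequence $\omega_i=A_i+B_i$ increases for $i\le p$. For $i\ge p$, its range is shorter than $\pi$, since $A_i$ and $B_i$ move in opposite directions. Its whole range is shorter than $2\pi$.

Choose $\phi$ slightly above $\max_i\omega_i-\pi$ and different from every $\omega_i$. Then all $\omega_i-\phi$ lie in $(-\pi,\pi)$, and they are positive for $i\ge p$. So for some $r\le p$, the numbers $s_i=|c_i|\sin(\omega_i-\phi)$ are negative for $i<r$ and positive for $i\ge r$. Rotating the relation of Step 2 by $-\phi$ and taking imaginary parts gives $\sum s_i\mathbf a_i=0$. Therefore

$$0=\sum_{i\ne r}s_i\det(\mathbf a_r,\mathbf a_i).$$

All terms have the same strict sign, a contradiction. ∎

**Lemma S-2 (One observation).** Assume (A3) on $\mathcal X$. For ordered pairs $(\rho_1,\rho_2)$ and $(u_1,u_2)$,

$$\int\sqrt{\det\big[\rho_i\big(q(y\mid\cdot)\,u_j\big)\big]}\;dy\le\sqrt{\det[\rho_i(u_j)]}.$$

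*Proof.* Put $\nu=(u_1+u_2)(\rho_1+\rho_2)$, $\alpha=d\rho_2/d(\rho_1+\rho_2)$ and $\beta=u_2/(u_1+u_2)$. For bounded $v$, row and column operations give

$$\det[\rho_i(vu_j)]=\det\int v\,\mathbf a\mathbf b^\top d\nu=\int_{\mathcal W}v(x)v(x')\,d\Omega,$$

where $\Omega=(u_1\wedge u_2)\cdot(\rho_1\wedge\rho_2)$ is a nonnegative measure. We may assume $\Omega\ne0$.

Let $M(y)=\int\bar q(y\mid\cdot)\,\mathbf a\mathbf b^\top d\nu$ and $\Lambda=\det M$. By the last display, $\Lambda$ is positive and nonincreasing, with $\Lambda(-\infty)=\det[\rho_i(u_j)]$. The matrix $M$ is absolutely continuous, and $-M'(y)=\int q(y\mid\cdot)\,\mathbf a\mathbf b^\top d\nu$ almost everywhere.

Apply Lemma S-1 to the measure $\bar q(y\mid\cdot)\nu$ and the function $h_y$. The quadratic is

$$\det(M'+zM)=\Lambda z^2+\Lambda'z+\det M'.$$

Hence $(\Lambda')^2\ge4\Lambda\det M'$, that is, $\sqrt{\det M'}\le-(\sqrt\Lambda)'$. Integrate over $y$. ∎

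**Remark (three crossings).** For a probability measure $\nu$, the determinant $\det\int\mathbf a\mathbf b^\top d\nu$ is a covariance, so this proves (1). To see that the hypothesis matters, put masses $(0.1,0.4,0.4,0.1)$ on $\{1,2,3,4\}$ and observe the parity. With $\alpha=(0,0,1,1)$ and $\beta=(-1,0,0,1)$, the left side of (1) is $0.4$ and the right side is $\sqrt{0.1}$. The violation persists under small noise.

### S1.6 From non-meeting paths to forgetting

The first part of the next lemma is the reflection argument of Karlin and McGregor [13]. It implies that filtering preserves ordered pairs, a fact familiar from partially observed control [14].

**Lemma S-3 (Non-meeting paths).** We have $(\rho_1K_y)\wedge(\rho_2K_y)=(\rho_1\wedge\rho_2)K_y^{(2)}$. For the record on $[0,t_n]$, put $Z_y=\mu K_y(1)$ and $W_y=(\mu\otimes\mu)|_{\mathcal W}K_y^{(2)}(1)$. Then

$$\mathbb E\,d_n\le2\int\frac{W_y}{Z_y}\,dy,\qquad\mathbb E\sqrt{d_n}\le\sqrt2\int\sqrt{W_y}\,dy .$$

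*Proof.* Exchanging two paths after their first meeting preserves their law and the weight $\ell_y(X)\ell_y(X')$, and swaps their endpoints. Pairs that meet therefore cancel in the wedge, while the others keep their order. This proves the identity for point masses, and integration gives the general case.

Let $Z_y(x)=K_y(x,\mathcal X)$ and $\pi^x=K_y(x,\cdot)/Z_y(x)$. For $x<x'$ the pair $(\pi^x,\pi^{x'})$ is ordered, so its total variation distance is attained on an upper interval $U$. Thus

$$\|\pi^x-\pi^{x'}\|=(\pi^x\wedge\pi^{x'})(U^c\times U)\le\frac{K_y^{(2)}1(x,x')}{Z_y(x)Z_y(x')}.$$

Given $y$, the law of $X_0$ is $Z_y(x)\mu(dx)/Z_y$, and the filter from $\mu$ is the corresponding mixture of the $\pi^x$. Convexity gives $\mathbb E[d_n\mid y]\le2W_y/Z_y^2$. The record has density $Z_y$, so both bounds follow, the second by Jensen's inequality. ∎

**Lemma S-4 (Removing the observations).** Assume (A3) on $\mathcal X$. For ordered pairs and arbitrary observation times,

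$$\int\sqrt{(\rho_1\wedge\rho_2)K_y^{(2)}(u_1\wedge u_2)}\;dy\le\sqrt{(\rho_1\wedge\rho_2)P_t^{(2)}(u_1\wedge u_2)}.$$

*Proof.* The left integrand is $\sqrt{\det[\rho_iK_y(u_j)]}$. Propagate the $\rho_i$ forward and the $u_j$ backward to the last observation time. Both pairs remain ordered by Lemma S-3, so Lemma S-2 integrates out the last observation. Repeat. ∎

To apply this to $W_y$, we decompose $\mathcal W$ into rectangles. At level $i\ge0$, split $\mathcal X$ into $2^i$ intervals $J$ of equal $\mu$-mass, with left and right children $J^-,J^+$. Put

$$\chi_J=1_{J^-}\wedge1_{J^+}=1_{J^-\times J^+}.$$

Summed over all levels, $\sum_J\chi_J=1$ almost everywhere on $\mathcal W$.

Divide level $i$ into two groups. The *bulk* group contains the intervals lying between the quantiles $2^{-i/2}$ and $1-2^{-i/2}$, and is empty for $i\le2$. The *end* group contains the rest. For a group $\mathcal G$, let $\chi_{\mathcal G}=\sum_{J\in\mathcal G}\chi_J$. Norms and inner products of functions on $\mathcal W$ refer to $L^2(\mu\otimes\mu)$.

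**Lemma S-5 (Summation over scales).** Summing over all groups,

$$\Theta(t):=\sum_{\mathcal G}\big(|\mathcal G|\,\|P_t^{(2)}\chi_{\mathcal G}\|_2\big)^{1/2}\le C\big(1+(\lambda t)^{-1/4}\big)e^{-\lambda t/2}.$$

*Proof.* By Lemma S-3, $P_t^{(2)}$ is $P_t\otimes P_t$ restricted to antisymmetric functions. These have mean zero, so $P_t^{(2)}=e^{-tH}$ with $H\ge\lambda$. The form of $H$ is $\|\nabla u\|_2^2$, and finite sums of wedges of $H^1(\mu)$ functions are a core. Such functions vanish on the diagonal.

Let $R(J)=\int_J(d\mu/dx)^{-1}dx$. For $u$ in the core and $x<x'$ in $J$,

$$|u(x,x')|^2\le R(J)\int_{J\cap(x,\infty)}|\partial_2u(x,z)|^2\,\mu(dz).$$

Hence $|\langle\chi_J,u\rangle|\le\mu(J)^{3/2}R(J)^{1/2}\|1_{J\times J}\nabla u\|_2$. For a group at level $i$, Cauchy–Schwarz gives

$$\|H^{-1/2}\chi_{\mathcal G}\|_2^2\le2^{-3i}R,\qquad R=\sum_{J\in\mathcal G}R(J).$$

For a nonempty bulk group, apply (A1) to the function that rises from $0$ to $1$ across its union, with derivative proportional to $(d\mu/dx)^{-1}$. Its energy is $1/R$ and its variance is at least $2^{-i/2}/2$. Thus $R\le2\cdot2^{i/2}/\lambda$, while $|\mathcal G|\le2^i$. For an end group, $|\mathcal G|\le4\cdot2^{i/2}$ and $\|H^{-1/2}\chi_{\mathcal G}\|_2^2\le|\mathcal G|4^{-i}/\lambda$. In both cases,

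$$|\mathcal G|\,\|H^{-1/2}\chi_{\mathcal G}\|_2\le8\cdot2^{-i/4}\lambda^{-1/2}.$$

Finally, $\|H^{1/2}e^{-tH}\|\le(\lambda^{1/2}+t^{-1/2})e^{-\lambda t}$, and $\sum_i2^{-i/8}$ converges. ∎

### S1.7 Localization to a window

Assume the hypothesis of clause 2. Rescale space by $|I|$ and time by $|I|^2$, and translate so that $I=[0,1]$. This leaves $w$, $\lambda t_n$ and $\lambda\Delta t$ unchanged. The density of $\mu$ on $I$ now lies in $[w/e,ew]$.

Let $g(x)=\min(1,\max(0,x))$ and $I_0=[2/5,3/5]$. Testing (A1) with $g$ gives $\lambda\le12e$. Fix

$$s=10^{-7},\qquad\gamma=1-e^{-\lambda s}\ge\lambda s/2,\qquad\eta=\epsilon^2\mu(I_0),\qquad\theta=\eta\gamma/20,\qquad\kappa=4\theta^2/\gamma .$$

Here $\epsilon\in(0,10^{-5}]$ is a universal constant, chosen in Lemma S-8. In particular, $\eta\ge cw$.

We use a filtering version of evolving sets, with the square-root functional of Morris and Peres [16]. A *split state* is a pair $(\rho^-,\rho^+)$ of measures with bounded $\mu$-densities, supported to the left and right of some point $\xi$. To advance it over a time interval with record $y$, put

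$$\nu=(\rho^-+\rho^+)K_y,\qquad\alpha=\frac{d(\rho^+K_y)}{d\nu}.$$

By Lemma S-3, $\alpha$ is nondecreasing. Each $r\in(0,1)$ therefore gives a new split state,

$$\rho^-_{y,r}=\nu|_{\{\alpha\le r\}},\qquad\rho^+_{y,r}=\nu|_{\{\alpha>r\}}.$$

**Lemma S-6 (Splitting).**

$$\int_0^1\rho^\pm_{y,r}\,dr=\rho^\pm K_y,\qquad\int_0^1\rho^-_{y,r}\otimes\rho^+_{y,r}\,dr=(\rho^-\otimes\rho^+)K_y^{(2)}.$$

*Proof.* The first integrals are $\alpha\nu$ and $(1-\alpha)\nu$. The second is $(\alpha(x')-\alpha(x))_+\,\nu(dx)\nu(dx')$, which equals $(\rho^-K_y)\wedge(\rho^+K_y)$. Apply Lemma S-3. ∎

For weights $\psi^\pm\ge1$, put $F=\sqrt{\rho^-(\psi^-)\rho^+(\psi^+)}$, and let $F_{y,r}$ be its value at the new state. For a step of length $t$, Lemma S-6 and Cauchy–Schwarz give

$$\iint F_{y,r}\,dr\,dy\le\sqrt{\rho^-(P_t\psi^-)\,\rho^+(P_t\psi^+)},\tag{3}$$

$$\int F_{y,r}\,dr\le\sqrt{(\rho^-\otimes\rho^+)K_y^{(2)}(\psi^-\otimes\psi^+)}.\tag{4}$$

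The weights come from a Feynman–Kac estimate of the kind used for Markov chain concentration [17].

**Lemma S-7 (Weights).** If $\mu(u)=0$ and $|u|\le1$, there is $\psi\ge1$ with $\mu(\psi^2)\le C/w$ and

$$P_s\psi^2\le e^{2\kappa-2\theta u}\psi^2\le2\psi^2 .$$

*Proof.* For $v\in L^2(\mu)$, write $v_0=v-\mu(v)$. Since $\mu(uv^2)=\mu\big(uv_0(v+\mu(v))\big)$,

$$2\theta\mu(uv^2)\le4\theta\|v_0\|_2\|v\|_2\le\gamma\|v_0\|_2^2+\kappa\|v\|_2^2 .$$

Also $\langle v,P_sv\rangle\le\|v\|_2^2-\gamma\|v_0\|_2^2$. As quadratic forms, therefore,

$$0\le P_s\le1+\kappa-2\theta u\le e^{\kappa-2\theta u}.$$

Hence $\|e^{\theta u}P_se^{\theta u}\|\le e^\kappa$, and $T=e^{2\theta u-2\kappa}P_s$ satisfies $\|T^j\|\le e^{2\theta-\kappa j}$.

The function $\Psi=\sum_{j\ge0}T^j1$ obeys $T\Psi\le\Psi$ and $\mu(\Psi)\le C/\kappa$. Since $T^j1\ge e^{-3\theta j}$, we have $\Psi\ge1/(3\theta)$. Take $\psi^2=3\theta\Psi$, and note that $\theta/\kappa=5/\eta$. ∎

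From now on, $\psi^\pm$ are the weights associated with

$$u^+=g-\epsilon^21_{I_0}-\mu(g)+\eta,\qquad u^-=\mu(g)-g .$$

Both functions are centered and bounded by one, since $0\le g-\epsilon^21_{I_0}\le1$.

**Lemma S-8 (Contraction).** For every split state and every step of length $s$,

$$\iint F_{y,r}\,dr\,dy\le e^{-\eta^2\gamma/80}F .$$

*Proof.* By (3) we may assume $F>0$. Define $\tilde\rho^\pm=\psi^\pm\rho^\pm/\rho^\pm(\psi^\pm)$ and

$$D=\tilde\rho^+(g)-\tilde\rho^-(g)=\tilde\rho^+\big(|g-g(\xi)|\big)+\tilde\rho^-\big(|g-g(\xi)|\big).$$

Call the state *close* if $\xi\in[1/3,2/3]$ and $D\le\epsilon^2$.

*Step 1: states that are not close.* Here $D\ge\epsilon^2\tilde\rho^+(I_0)$. This is immediate for $\xi\in[1/3,2/3]$. For $\xi<1/3$ we have $D\ge\tilde\rho^+(I_0)/15$, and for $\xi>2/3$ we have $\tilde\rho^+(I_0)=0$. Consequently,

$$\tilde\rho^+(u^+)+\tilde\rho^-(u^-)\ge\eta .$$

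Lemma S-7 and Jensen's inequality give $P_s\psi^\pm\le e^\kappa(1-\theta u^\pm+\theta^2)\psi^\pm$. By (3), the integral is at most $F\exp(\kappa+\theta^2-\theta\eta/2)$. This proves the claim, because $\kappa+\theta^2\le5\theta^2/\gamma=\theta\eta/4$.

*Step 2: close states, exceptional paths.* For close states, we prove that the integral is at most $F/2$. Start independent paths $X^\pm$ from $\tilde\rho^\pm$, and put $V^\pm=\psi^\pm(X_s^\pm)/\psi^\pm(X_0^\pm)$. Then $\mathbb E(V^\pm)^2\le2$. By (4), it suffices to show

$$\int\sqrt{\mathbb E\big[\ell_y(X^-)\ell_y(X^+)V^-V^+;\ \text{no meeting}\big]}\;dy\le\tfrac12 .\tag{5}$$

Call a path *bad* if it starts more than $\epsilon$ from $\xi$, reaches an end of $I$ by time $s$, or has $V>10^3$. By Markov's inequality, the first and third events have probabilities at most $\epsilon$ and $2\cdot10^{-6}$.

For the second event, use the scale function $S$ with $S'=e^{G-\min_IG}\in[1,e]$ on $I$. Until exit, $S(X_t)$ is a martingale with quadratic variation at most $2e^2t$. A start within $\epsilon$ of $\xi$ is at distance more than $1/4$ from both ends, so its exit probability is at most $32e^2s$. Altogether, each path is bad with probability at most $10^{-4}$.

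Split (5) using subadditivity of the square root. On the event that $X^-$ is bad, drop the non-meeting condition. Cauchy–Schwarz bounds this contribution by

$$\sqrt{\mathbb E[V^-;\text{bad}]\;\mathbb EV^+}\le(4\cdot10^{-4})^{1/4}<0.15 .$$

The same bound holds for $X^+$.

*Step 3: close states, remaining paths.* These paths stay inside $I$, where they agree with the diffusion reflected at the ends of $I$. Mark the kernels and equilibrium law of that diffusion with hats. It satisfies (A3) on its whole domain, so Lemma S-4 applies to it.

Let $\hat\rho^\pm$ be the restrictions of $\tilde\rho^\pm$ to $[\xi-\epsilon,\xi+\epsilon]$. Decomposing endpoints over the ordinary dyadic subintervals $J$ of $[0,1]$ bounds the remaining contribution to (5) by

$$10^3\sum_J\sqrt{(\hat\rho^-\otimes\hat\rho^+)\hat P_s^{(2)}(J^-\times J^+)}.\tag{6}$$

The density of $\hat\mu$ lies in $[1/e,e]$. By the min–max principle, the eigenvalues satisfy $\hat\lambda_j\ge cj^2$. By Cauchy–Schwarz, the normalized eigenfunctions satisfy

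$$|\phi_j(x)-\phi_j(x')|\le\big(e\hat\lambda_j|x-x'|\big)^{1/2},\qquad\|\phi_j\|_\infty\le1+(e\hat\lambda_j)^{1/2}.$$

The density of $\hat P_s^{(2)}$ with respect to $\hat\mu\otimes\hat\mu$ is therefore

$$\sum_{i<j}e^{-(\hat\lambda_i+\hat\lambda_j)s}(\phi_i\wedge\phi_j)(x,x')\,(\phi_i\wedge\phi_j)(z,z')\le C|x-x'|^{1/2}|z-z'|^{1/2},$$

with $C$ universal because $s$ is fixed. Thus (6) is at most $C\epsilon^{1/4}\sum_J|J|^{5/4}$. The sum converges and $C$ does not depend on $\epsilon$. Choosing $\epsilon$ to make this at most $0.2$ proves (5). ∎

### S1.8 The sawtooth example

Let $a=1/m$. Define an even landscape by $G(0)=G'(0)=0$ and

$$G''(x)=9\max(1-|x|,a)^{-2}.$$

For $|x|\le1-a$ we have $e^{-G(x)}=(1-|x|)^9e^{9|x|}$, and beyond that $|G'|\ge1$. It follows that

$$\mu(|x|>1-a)\le Ca^9,\qquad\mu\big((G'')^2\big)\le C,\qquad\sup_{|z|\le a}G''(x+z)\le4G''(x).\tag{7}$$

The Bakry–Émery bound $\lambda\ge\inf G''$ gives $\lambda\ge9$. Testing (A1) with $u(x)=x$ gives $\lambda\le C$.

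Let $f_0(x)=x\bmod a$. Choose a smooth $f$ with at most $4m$ monotone branches, constant on each side outside $[-1,1]$, and equal to $f_0$ on $[-1,1]$ except within $a^{10}$ of $a\mathbb Z$. Then $\mu(f\ne f_0)\le Ca^9$, and $[a/4,3a/4]$ is a window of mass at least $c/m$. Take $\Delta t=m^{-3}$ and

$$Y_i=f(X_{t_i})+m^{-2}\zeta_i,$$

with independent standard Gaussian $\zeta_i$.

**Lemma S-9 (Long and short records).** Let $k\ge m^7\ge n$, and let $A$ be the random open interval of length $a$ centered at $X_{t_k}$. Then

$$\mathbb E\,p_k(A)\ge1-Cm^{-2},\qquad\mathbb E\,p_{k,n}(A)\le1-\tfrac14e^{-C(1+t_n)/m^2}+Cm^{-2}.$$

*Proof.* Except with probability $Cm^{-2}$, the last $m^7$ observations equal those that $f_0$ would produce from the same path and noise.

*Long record.* Subtracting the stochastic equation of the time-reversed path from that of the forward path, as in [18], writes $X_{\Delta t}-X_0$ as a difference of two $\mathcal N(0,\Delta t/2)$ variables. Put $U_i=X_{t_i}+m^{-2}\zeta_i$. Except with probability $Cm^7e^{-cm}$, the last $m^7$ increments of $U$ all have absolute value below $a/2$. They can then be read off from $Y_i\equiv U_i\pmod a$.

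The increments determine $U_k-\bar U$, where $\bar U$ is the average of the last $m^7$ values. Since $\mu$ is centered and $\lambda\ge9$, this quantity estimates $X_{t_k}$ with mean square error at most

$$C\big(m^{-4}+(m^7\Delta t)^{-1}\big)\le Cm^{-4}.$$

So a function of the record lies within $a/4$ of $X_{t_k}$ with probability at least $1-Cm^{-2}$. The same is true with $X_{t_k}$ replaced by a sample from $p_k$, which has the same joint law with the record. The triangle inequality gives the first bound.

*Short record.* A sample from $p_{k,n}$ is a randomized guess of $X_{t_k}$ based on $n$ observations. Feed this rule the observations generated by $f_0$, which changes its success probability by at most $Cm^{-2}$. Let $\tau(x)$ be the probability that it then lands in $A$, given the path $x$ on $[t_{k-n},t_k]$.

The paths $x$ and $x+a$ generate the same observations and have disjoint targets. Hence $\tau(x)+\tau(x+a)\le1$. If $Q$ is the path law and $Q'$ its translate by $a$, it follows that

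$$2Q(\tau)\le1+\|Q-Q'\|\le2-\tfrac12e^{-\mathrm{KL}(Q\|Q')},$$

where the last step is the Bretagnolle–Huber inequality [19]. Girsanov's theorem, $\mu(G')=0$ and (7) give

$$\mathrm{KL}(Q\|Q')=\int\big(G(x-a)-G(x)\big)\,d\mu+\frac{t_n}4\int\big(G'(x-a)-G'(x)\big)^2d\mu\le Ca^2(1+t_n).$$

This proves the second bound. ∎

### S1.9 Proof of Proposition P1

*Clause 1 (full rate).* Decompose $W_y$ over initial and final rectangles. By subadditivity of the square root, Lemma S-4, and Cauchy–Schwarz within each pair of groups,

$$\int\sqrt{W_y}\,dy\le\sum_{J,J'}\langle\chi_J,P_{t_n}^{(2)}\chi_{J'}\rangle^{1/2}\le\sum_{\mathcal G,\mathcal G'}\big(|\mathcal G||\mathcal G'|\,\langle\chi_{\mathcal G},P_{t_n}^{(2)}\chi_{\mathcal G'}\rangle\big)^{1/2}\le\Theta(t_n/2)^2 .$$

Lemmas S-3 and S-5 give the claim when $\lambda t_n\ge1$, and otherwise it follows from $d_n\le1$. Markov's inequality and the Borel–Cantelli lemma give the almost sure rate.

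*Clause 2 (one window).* Divide $[0,t_n]$ into an initial step of length $\Delta t/2$, at least $t_n/(2s)-1$ steps of length $s$, and a remainder. The initial step contains no observation.

For each interval $J$ of Section S1.6, run the splitting procedure from $(\mu|_{J^-},\mu|_{J^+})$. Let $\mathbf r$ collect the splitting variables, and let $z_J^\pm$ be the final masses. Their sum is $\mu|_JK_y(1)\le Z_y$. Iterating Lemma S-6 gives $W_y=\sum_J\int z_J^-z_J^+\,d\mathbf r$. Hence, by Lemma S-3,

$$\mathbb E\,d_n\le\sum_J\iint\frac{2z_J^-z_J^+}{z_J^-+z_J^+}\,d\mathbf r\,dy\le\sum_J\iint\sqrt{z_J^-z_J^+}\;d\mathbf r\,dy .$$

Integrate backward in time. For the remainder, use (3) with unit weights, then $\psi^\pm\ge1$. For each full step, use Lemma S-8, where $\eta^2\gamma\ge cw^2\lambda s$. For the initial step, use (4). This gives

$$\mathbb E\,d_n\le Ce^{-cw^2\lambda t_n}\sum_J\big\langle\chi_J,P^{(2)}_{\Delta t/2}(\psi^-\otimes\psi^+)\big\rangle^{1/2}.$$

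By Cauchy–Schwarz within groups and Lemmas S-5 and S-7, the sum is at most

$$\Theta(\Delta t/2)\big(\|\psi^-\|_2\|\psi^+\|_2\big)^{1/2}\le C(\lambda\Delta t)^{-1/4}w^{-1/2}.$$

*Clause 3 (sharpness).* By the Markov property, $p_k$ is the conditional expectation of $\mathbb P(X_{t_k}\in\cdot\mid X_{t_{k-n}},Y_{k-n+1:k})$ given $Y_{1:k}$. Convexity and stationarity give, in any of our models,

$$\mathbb E\|p_k-p_{k,n}\|\le\mathbb E\,d_n.\tag{8}$$

For $n\le m^7$, subtract the two bounds of Lemma S-9. For $n>m^7$, the claimed lower bound is negative.

*Clause 4 (span).* For fixed $k$ and $n$, the sequence $n'\mapsto\|p_{k,n'}-p_{k,n}\|$, $n'\ge n$, is a submartingale. Doob's inequality, (8) and a union bound give

$$\mathbb P\Big(\max_{k\le N}\ \sup_{n'\ge n}\|p_{k,n'}-p_{k,n}\|>\delta/2\Big)\le\frac{2N\,\mathbb E\,d_n}{\delta}.$$

It suffices to have $\mathbb E\,d_n\le\delta^2/(2N)$ at $n=\lceil n_*\rceil$. Under clause 1, this follows from $d_n\le\sqrt{d_n}$. Under clause 2, if $N\ge(w^2\lambda\Delta t)^{-1}$, the prefactor is at most $CN^{1/4}$ and the same conclusion follows. Otherwise $n_*\ge N$, and all the densities are exact. ∎

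### S1.10 Limitations

**Constants.** The universal constants are far from optimized. The bounds are worst cases over the noise level, so they do not capture the faster forgetting produced by informative observations. We do not know whether the factor $w_G^2$ is necessary.

**Typical records.** Clause 4 holds with high probability under the model, for the exact filter. The bound of [1] holds for every admissible record and has no $\log N$ factor, so it remains stronger as $N\to\infty$ at fixed $\Delta t$ on a compact domain.

**Noise models.** We have not established (A3) for Student-$t$ noise combined with an additional outlier component, as used in the climate and volatility fits of [1].

## References

1. E. Briand and H. Grubmüller. Scalable non-parametric Bayesian inference of free energy landscapes and emission functions from observations. arXiv:2611.24678 (2026).
2. R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).
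3. F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14 (2004).
4. P. Chigansky and R. Liptser. Stability of nonlinear filters in nonmixing case. *Ann. Appl. Probab.* 14 (2004).
5. R. Douc, E. Moulines and Y. Ritov. Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach. *Electron. J. Probab.* 14 (2009).
6. R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37 (2009).
7. J. W. Kim and P. G. Mehta. Variance decay property for filter stability. arXiv:2305.12850.
8. P. G. Mehta. Duality theory for filter stability in hidden Markov models. arXiv:2610.15085 (2026).
9. T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.* 3 (1975).
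10. B. Delyon and O. Zeitouni. Lyapunov exponents for filtering problems. In *Applied Stochastic Analysis*, Gordon and Breach (1991).
11. W. Stannat. Stability of the filter equation for a time-dependent signal on $\mathbb R^d$. *Appl. Math. Optim.* 52 (2005).
12. N. Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582.
13. S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9 (1959).
14. W. S. Lovejoy. Some monotonicity results for partially observed Markov decision processes. *Oper. Res.* 35 (1987).
15. P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. *Ann. Probab.* 18 (1990).
16. B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields* 133 (2005).
17. P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8 (1998).
18. T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158 (1988).
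19. J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47 (1979).
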